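# SELF-CALIBRATING GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Range-Calibrated GFlowNets (RC-GFN) set the sampling mass of a top quantile by exponentiating ranks measured against a frozen reference set. Reaching the top fraction $q$ this way takes on the order of $1/q$ reference points, and the calibration is lost when the policy fits poorly. We prove that unfreezing the reference addresses both problems. When the same reward ranks candidates against the sampler's own recent output, the mass of the top fraction $q$ converges to exactly $\lambda^{-1}\log(1+(e^\lambda-1)q)$. This limit is the same for every landscape, every refresh schedule of bounded memory, and every reference size, including a single point. Convergence takes time polynomial in $\lambda$ and the memory, and $\lambda$ of order $\log(1/q)$ suffices. The cause is a hidden rotation symmetry of exponential rank weights. Self-reference also suppresses fitting error. Any policy within expected reverse KL divergence $B$ of the target defined by its own samples has every top-quantile mass correct to within $\sqrt{2B/\lambda}$, and the constant is sharp.

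## 1 INTRODUCTION

A Generative Flow Network (GFlowNet) is trained to output objects with probability proportional to a reward (Bengio et al., 2021). A user must decide how strongly that reward should favor the best objects, and an inverse temperature has no fixed meaning across tasks. RC-GFN (Anonymous, 2027) instead uses the reward $e^{\lambda(\widehat\Phi(x)-1)}$, where $\widehat\Phi(x)$ is the fraction of $m$ frozen reference points that $x$ outranks. For an infinite uniform reference without ties, the top fraction $q$ receives mass $(1-e^{-\lambda q})/(1-e^{-\lambda})$. Two issues remain.

**Issue 1. A frozen uniform reference reaches no further than random search.** All objects above the best reference point have equal reward. Constant mass on the top fraction $q$ therefore requires both $m$ and $\lambda$ to be of order $1/q$. In a large design space, the interesting quantiles are those that uniform sampling never reaches.

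**Issue 2. A calibrated target need not give a calibrated policy.** RC-GFN reports fitting errors of 0.33 to 0.87 in total variation (TV). On one task, a set with target mass 0.67 receives learned mass 0.29. A frozen reward cannot respond to such a discrepancy.

Ranking against the policy's own samples would let the reward respond. It also appears to give up calibration, since the target becomes random and depends on the batch size, the buffer and the step size. We show that the limiting output law depends on none of these. We call the resulting sampler a Self-Calibrating GFlowNet. We prove the following.

- **Exact calibration at every reference size.** For any schedule with memory $M$ and any initial reference, the output converges to one explicit law. Relative error $\varepsilon$ on every event takes $O((M+\lambda^2M^3)\log(1/\varepsilon))$ draws (Theorem A.3).
- **Exponentially greater reach.** Constant mass on the top fraction $q$ needs only $\lambda=O(\log(1/q))$, which is optimal. A one-point reference gives $n$ exact independent samples in at most $n+\lambda+1$ expected draws (Proposition 4). These samples recover RC-GFN's own target with a reference size logarithmic, rather than linear, in its parameter (Proposition A.6).
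- **Calibration without an accurate fit.** A sharp Pinsker-type inequality with gain $\lambda$ bounds the calibration error of an arbitrary policy (Theorem A.8). It gives a finite-time guarantee for training with adversarial errors (Theorem A.9).

## 2 RELATED WORK

### 2.1 RANK REWARDS AND SELF-PLAY

OP-GFN (Chen & Mauch, 2024) and GR-GFN (Pastor-Pérez et al., 2025) rank against samples that change during training, without a formula for the resulting quantile masses. RC-GFN obtains such a formula by freezing the reference. QRPO (Matrenok et al., 2025) uses the same exponential quantile target for language models. Matrenok et al. (2026) solve a self-consistency equation for max@$k$ objectives and implement the solution with a fixed reference bank.

With an infinite reference, a self-consistent policy is the regularized Nash equilibrium of the win-rate game (Munos et al., 2024; Yang et al., 2024). Its closed form is a reparametrization of the two-player logit equilibrium of the all-pay auction (Anderson et al., 1998), so we do not claim that fixed point as new. Mirror descent converges to the regularized equilibrium under small or decreasing steps (Sokota et al., 2023; Munos et al., 2024), and sampling noise is treated as an additional error (Yang et al., 2024). Our main theorem shows that this noise causes no limiting bias, even when the fixed point is unstable.

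### 2.2 LOGARITHMIC RANK ENSEMBLES

Hesselbo & Stinchcombe (1995) proposed weighting the $k$-th best state by $1/k$, so that one ensemble covers all temperatures. Nested sampling and splitting explore logarithmic ranks through hard thresholds or estimated weights (Skilling, 2006; Guyader et al., 2011; Birge et al., 2012). The Poisson process in Proposition 4 is a wrapped version of the one underlying those methods. Reading logarithms modulo one is the classical explanation of Benford's law (Diaconis, 1977). Our convergence proof is inspired by the principle that short-range one-dimensional systems cannot break a continuous symmetry (Mermin & Wagner, 1966).

## 3 SELF-CALIBRATING GFLOWNETS

### 3.1 PRELIMINARIES

Let $\mathcal X$ be a set of $N$ terminal objects with score $R:\mathcal X\to\mathbb R$. Let $\nu$ be a strictly positive base distribution on $\mathcal X$. Standard GFlowNets take $\nu$ uniform.

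To break ties, a *candidate* is an object together with a label in $(0,1)$. We extend $\nu$ by an independent uniform label. Write $y\prec x$ if $x$ has the higher score, or an equal score and the higher label. The tail fraction
$$u(x)=\nu\{y:x\prec y\}$$
is uniform on $(0,1)$ under $\nu$. Put $T_q=\{x:u(x)<q\}$. Every set $\{R\ge r\}$ equals $T_q$ with $q$ its $\nu$-mass, whether or not scores are tied.

### 3.2 SELF-REFERENCED RANK REWARD

A *reference* is a probability measure $\mu$ on candidates. It may also charge a symbol $\perp$ that every candidate outranks. For $\lambda>0$, define
$$\Phi_\mu(x)=\mu\{y:y\prec x\},\qquad p_\mu(dx)\propto e^{\lambda(\Phi_\mu(x)-1)}\,\nu(dx). \tag{1}$$
We write $p_Y$ when $\mu$ is the empirical measure of a list $Y$. Note that $p_\perp=\nu$.

For a finite reference, the weight in (1) is an explicit step function of the label. Its integral over the label is an ordinary GFlowNet reward, and the label can be drawn after the object. For uniform $\nu$ and an object tied with no reference point, this is the RC-GFN reward.

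Starting from an initial reference $(X_j)_{j\le0}$, such as $X_j=\perp$, generate
$$\mu_t=\sum_{j<t}\omega_{t,j}\,\delta_{X_j},\qquad X_t\sim p_{\mu_t},\qquad t=1,2,\dots \tag{2}$$
The *schedule* $\omega$ is chosen in advance, with $\omega_{t,j}\ge0$ and $\sum_j\omega_{t,j}=1$. It has *memory* $M$ if $\omega_{t,j}=0$ whenever $j<t-M$. A sliding window of size $m$ has memory $m$. Ranking each batch of size $m$ against the previous batch has memory $2m-1$. Delays and time-varying weights are allowed.

### 3.3 CYCLIC RANK COORDINATE

Define
$$G_\lambda(q)=\frac{\log\big(1+(e^\lambda-1)q\big)}{\lambda},\qquad p^\circ(dx)=G_\lambda'(u(x))\,\nu(dx),\qquad s(x)=1-G_\lambda(u(x)), \tag{3}$$
and put $s(\perp)=0$. Then $p^\circ(T_q)=G_\lambda(q)$, and $s$ is uniform under $p^\circ$. Moreover, $y\prec x$ exactly when $s(y)<s(x)$. The sampler never computes $s$.

Let $\langle a\rangle$ be the fractional part of $a$. We view $s$ as a point of the circle $\mathbb T=\mathbb R/\mathbb Z$, which joins the best candidates to the worst.

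**Proposition 1.** For every reference $\mu$, we have $p_\mu(dx)=f_\mu(s(x))\,p^\circ(dx)$, where $f_\mu$ is the probability density on $\mathbb T$ given by
$$f_\mu(s)\propto\exp\Big(-\lambda\int\langle s-s(y)\rangle\,\mu(dy)\Big). \tag{4}$$

Differentiating (3) gives $G_\lambda'\propto e^{-\lambda G_\lambda}$, so $\nu(dx)\propto e^{-\lambda s(x)}p^\circ(dx)$. For distinct $s,s'\in[0,1)$,
$$\mathbb 1\{s'<s\}-1-s=-\langle s-s'\rangle-s'.$$
Integrate over the reference and multiply by $\lambda$. The last term does not depend on $s$, which proves (4).

Thus rotating all reference coordinates rotates the target by the same amount.

**Proposition 2.** If the initial reference consists of independent draws from $p^\circ$, or of copies of one such draw, then $X_t\sim p^\circ$ for every $t$ and every schedule.

The joint law of the initial coordinates is invariant under a common rotation. By (4) and induction, so is that of $(s(X_j))_{j\le t}$. Hence $s(X_t)$ is uniform. The density of $X_t$ with respect to $p^\circ$ depends only on $s$, so it equals one.

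### 3.4 SEMANTICS OF $\lambda$

**Proposition 3.** For $0<q<\alpha<1$, exactly one $\lambda>0$ gives $p^\circ(T_q)=\alpha$. It satisfies $\lambda\le\log(1/q)/(1-\alpha)$.

As a function of $\lambda$, the numerator of $G_\lambda(q)$ is the cumulant generating function of a Bernoulli variable. It is strictly convex and vanishes at zero, so $G_\lambda(q)$ increases strictly from $q$ to $1$. The bound follows from $1+(e^\lambda-1)q\ge qe^\lambda$.

For $\alpha=1/2$, the solution is $\lambda=2\log((1-q)/q)$. At $q=10^{-9}$ this is about 41.4, whereas a frozen uniform reference needs $\lambda\approx6.9\times10^8$.

The logarithmic order is optimal. A weight of log range $L$ gives $T_q$ mass at most $qe^L$, so mass $\alpha$ requires $L\ge\log(\alpha/q)$.

For uniform $\nu$, no ties and $\lambda=\log(N+1)$, the $k$-th best object has probability $\log_{N+1}(1+1/k)$. This is Benford's law. Any target that is monotone in the score gives that object at most $1/k\le\log_2(1+1/k)$. Hence $\log_2(N+1)\,p^\circ$ dominates the targets of all temperatures at once.

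### 3.5 FINITE-REFERENCE ACCURACY

Our main result removes the calibrated start from Proposition 2. For any schedule with memory $M$, put
$$\tau=2M+\frac{\lambda^2M^3}{2\pi^2}.$$
Theorem A.3 states that, from any initial reference, for all $t\ge\tau$ and all events $A$,
$$\big|\Pr(X_t\in A)-p^\circ(A)\big|\le4e^{-t/\tau}\,p^\circ(A).$$
No error term in the reference size remains. Frequencies along a single run converge to the same law, with mean-square error at most $9\tau/n$ after $n$ draws.

Corollary A.4 extends convergence to training that does not refit to each new target. Start at $P_1=\nu$, draw a batch $Y_n$ of size $m$ from $P_n$, and take the mirror-descent step
$$P_{n+1}\propto P_n^{\,1-\gamma}\,p_{Y_n}^{\,\gamma}. \tag{5}$$
Then $\mathbb EP_n\to p^\circ$ for every $m\ge1$ and every constant step $\gamma\in(0,1]$.

This exactness does not come from settling at a fixed point. By (4), the infinite-reference map $\mu\mapsto p_\mu$ sends the density $1+\epsilon\cos2\pi s$ to $1+\epsilon\frac{\lambda}{2\pi}\sin2\pi s+O(\epsilon^2)$. Its fixed point $p^\circ$ is therefore linearly unstable for $\lambda>2\pi$. Exactness is also specific to exponential weights (Proposition A.5).

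### 3.6 ALGORITHM

**Algorithm 1** Self-calibrating sampling

**Input** top fraction $q$, desired mass $\alpha$, schedule $\omega$

1. Solve $G_\lambda(q)=\alpha$, and set $X_j=\perp$ for $j\le0$.
2. For $t=1,2,\dots$, form $\mu_t$ and update the GFlowNet to the reward (1).
3. Draw an object and its label, output them as $X_t$, and return to step 2.

The smallest reference gives exact independent samples. Take $\mu_t=\delta_{X_{t-1}}$ and $X_0=\perp$. Draw independent integers $K_t\ge0$ with $\Pr(K_t\ge k)=e^{-\lambda k}$, and set
$$L_0=0,\qquad L_t=L_{t-1}+K_t+\mathbb 1\{X_t\prec X_{t-1}\}.$$
Call $\{X_t:t\ge1,\ L_t=\ell\}$ the $\ell$-th *lap*.

**Proposition 4.** The laps are independent Poisson processes with intensity $\lambda p^\circ$. Shuffling each lap and concatenating gives an iid sequence from $p^\circ$. Its first $n$ terms cost at most $n+\lambda+1$ draws in expectation.

By (4), the increments $d_t=\langle s(X_t)-s(X_{t-1})\rangle$ are iid with density proportional to $e^{-\lambda d}$ on $[0,1)$. Hence the variables $d_t+K_t$ are iid exponential with rate $\lambda$. Their partial sums equal $L_t+s(X_t)$ and form a Poisson process on the half-line. Given their coordinates, the candidates are independent with laws $p^\circ(\cdot\mid s)$. Cutting at the integers proves the first two claims. After the $n$-th point, its lap contains at most $\lambda$ further points in expectation, and one more draw detects its end.

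At constant $\alpha$, this reaches $T_q$ in $O(\log(1/q))$ expected draws. No sampler that starts without a reference and reweights $\nu$ by comparisons with earlier draws can improve on that order. Its weight is constant above the current record, so each draw raises the record value of $-\log u$ by at most one in conditional expectation. Reaching $T_q$ then takes at least $\log(1/q)$ expected draws.

A user may prefer RC-GFN's own population target, with parameter $\Lambda$. Proposition A.6 builds a frozen reward within expected TV distance $\varepsilon$ of it from $O(\varepsilon^{-2}\log(1+\Lambda))$ draws. The sufficient reference size given by RC-GFN is $\Lambda/(4\varepsilon^2)$.

## 4 CALIBRATION UNDER FITTING ERROR

For a distribution $P$ on candidates, define its calibration error by
$$\Delta(P)=\sup_{I}\big|P(s\in I)-|I|\big|,$$
where $I$ ranges over subintervals of $[0,1]$. In particular, $|P(T_q)-G_\lambda(q)|\le\Delta(P)$ for every $q$.

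### 4.1 A FIXED BIAS

Suppose the sampler returns a law proportional to $e^bp_\mu$, for an unknown fixed $b:\mathcal X\to[0,B]$. This is process (2) with base $\nu'\propto e^b\nu$, so Theorem A.3 still applies. A set $T=\{R\ge r\}$ has limiting mass $G_\lambda(\nu'(T))$. Since $qG_\lambda'(q)\le1/\lambda$ and $|\log(\nu'(T)/\nu(T))|\le B$, this mass is within $B/\lambda$ of the intended one. Under a frozen reward, the same bias can multiply the odds of $T$ by $e^B$.

### 4.2 AN ARBITRARY POLICY

Let $P$ be any policy, and let $Y$ consist of any number $m\ge1$ of independent draws from $P$. Theorem A.8 states that
$$\Delta(P)\le\sqrt{\frac2\lambda\,\mathbb E_YD_{\mathrm{KL}}(P\|p_Y)}.$$
Nothing is assumed about the architecture or the optimizer. By data processing, one may substitute the reverse KL divergence between trajectory laws, whose gradient on-policy trajectory balance follows (Whitammer et al., 2023).

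Any divergence of order $o(\lambda)$ therefore gives vanishing calibration error, although it permits a TV error close to one. No frozen target $p$ has this property. If $p(T_q)=1/2$, the policy $p(\cdot\mid T_q^c)$ has divergence $\log2$ and never samples $T_q$.

### 4.3 TRAINING WITH INEXACT UPDATES

Run (5) with one sample per step and step sizes $2/(t+1)$. At each step, let an adversary add a function with values in $[0,B]$ to the log reward. Theorem A.9 shows that a weighted average $\bar P_n$ of the first $n$ policies satisfies
$$\mathbb E\,\Delta(\bar P_n)^2\le\frac{4B}{\lambda}+\frac{13\lambda}{n}.$$
At constant desired mass, the sampling term is $O(\log(1/q)/n)$. The corresponding mean-square bound for RC-GFN is $O(1/(qm))$.

## 5 DISCUSSION

Our draw counts concern the construction of the reward, as does RC-GFN's reference size. They exclude score evaluations spent on fitting a policy. Some such cost is unavoidable, since an unstructured landscape requires order $1/q$ evaluations to find $T_q$ at all. An exactly fitted GFlowNet would also reveal ranks through its partition function. Our procedures use only samples and comparisons.

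Theorem A.3 assumes exact draws from each current target. It describes marginal laws and long-run frequencies, and an individual target can be far from $p^\circ$. Theorem A.9 with $B=0$ supplies a single accurate policy. The dependence of $\tau$ on $\lambda$ is sharp at $M=1$, but we do not claim that $M^3$ is optimal.

The bounds of Section 4 control quantile masses and do not imply mode coverage. An error $\Delta$ in mass corresponds to a factor of about $e^{\lambda\Delta}$ in $q$. A small on-policy training loss does not certify the divergence in Theorem A.8, because that loss cannot detect unvisited modes. We have not run experiments with neural policies.

## 6 CONCLUSION

Exponential rank rewards can be calibrated without a frozen reference. In the coordinate $s$, self-ranking commutes with rotations of a circle, and this fixes the output law for every reference size and every schedule of bounded memory. Self-reference extends the reachable top fraction from order $1/\lambda$ to $e^{-\Theta(\lambda)}$. It also divides the effect of reverse KL error on squared calibration error by $\lambda$.

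## A THEORY

### A.1 SETUP

Write $S_t=s(X_t)$. Unmarked integrals are over $\mathbb T$ with Lebesgue measure. Put $\widehat g(k)=\int g(s)e^{-2\pi iks}ds$ and $\operatorname{osc}h=\sup h-\inf h$. Adding a scalar to a vector in $\mathbb T^M$ rotates every coordinate.

We use Hoeffding's lemma (Hoeffding, 1963): if $W$ lies in an interval of length $c$, then $\log\mathbb Ee^W\le\mathbb EW+c^2/8$.

### A.2 CONVERGENCE WITH A FINITE REFERENCE

We show that each block of $M$ draws adds a conditionally independent random rotation, and that these rotations cannot be too concentrated.

**Lemma A.1** (Partial rotation)**.** Let $f$ be the density (4) of a finite weighted reference. Let $f_1$ be the density obtained by rotating any subset of its points by $\phi\ge0$. Then $f_1\le e^{\lambda\phi}f$ everywhere.

*Proof.* Let $W,W_1$ be the unnormalized weights in (4), and let $\rho$ be the total weight of the rotated points. Since $\langle a-\phi\rangle\ge\langle a\rangle-\phi$, we have $W_1\le e^{\lambda\rho\phi}W$.

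Rotating the remaining points too turns $W_1$ into $W(\cdot-\phi)$. The same inequality therefore gives $W(\cdot-\phi)\le e^{\lambda(1-\rho)\phi}W_1$. Integrating yields $\int W\le e^{\lambda(1-\rho)\phi}\int W_1$. The two bounds together prove the claim. □

**Lemma A.2** (Fourier bound)**.** Let $\kappa>0$, and let $g$ be a probability density on $\mathbb T$ with $g(d-\phi)\le e^{\kappa\phi}g(d)$ for all $d$ and all $\phi\ge0$. Then
$$|\widehat g(k)|\le(1+4\pi^2k^2/\kappa^2)^{-1/2}.$$

*Proof.* Extend $g$ periodically. The function $e^{\kappa d}g(d)$ is nondecreasing on $\mathbb R$. Hence the distribution $g+g'/\kappa$ is a nonnegative measure on $\mathbb T$, and its mass is one. Its Fourier coefficients $(1+2\pi ik/\kappa)\widehat g(k)$ thus have modulus at most one. □

**Theorem A.3** (Exact self-calibration)**.** Consider (2) with any score, base distribution and initial reference, and any schedule with memory $M$. Put $\tau=2M+\lambda^2M^3/(2\pi^2)$. For every measurable $A$ and every $t\ge\tau$,
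$$\big|\Pr(X_t\in A)-p^\circ(A)\big|\le4e^{-t/\tau}p^\circ(A). \tag{6}$$
For every $n\ge1$,
$$\mathbb E\Big(\frac1n\sum_{t=1}^n\mathbb 1\{X_t\in A\}-p^\circ(A)\Big)^2\le\frac{9\tau}{n}. \tag{7}$$

*Proof.* Group the coordinates into blocks $V_i=(S_{(i-1)M+1},\dots,S_{iM})$. Condition on the initial block $V_0$. Because the memory is $M$, the blocks form a Markov chain on $\mathbb T^M$. Its transition density $k_i(v,w)$ is a product of $M$ factors of the form (4), whose reference points are coordinates of $v$ or earlier coordinates of $w$.

Put $\kappa=\lambda M$. Proposition 1 and Lemma A.1, applied to each factor, give for $\phi\ge0$
$$k_i(v+\phi,w+\phi)=k_i(v,w),\qquad k_i(v,w-\phi)=k_i(v+\phi,w)\le e^{\kappa\phi}k_i(v,w). \tag{8}$$

Let the *phase* $\theta_i$ be the last coordinate of $V_i$. Define the *shape* $\sigma_i=V_i-\theta_i$ and the increment $d_i=\theta_i-\theta_{i-1}$. Set $r=\lceil t/M\rceil$. The change of variables from $(V_1,\dots,V_r)$ to shapes and increments preserves Haar measure. By the first identity in (8), the new variables have joint density
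$$\prod_{i=1}^rk_i(\sigma_{i-1},\sigma_i+d_i).$$
Conditional on all shapes, the increments are therefore independent. By the inequality in (8), each conditional density satisfies the hypothesis of Lemma A.2.

Now $S_t$ equals $\theta_0+d_1+\dots+d_r$ plus one coordinate of $\sigma_r$. Put $a=4\pi^2/\kappa^2$. Multiplying the conditional Fourier coefficients and averaging over the shapes shows that the density $g_t$ of $S_t$ satisfies
$$|\widehat g_t(k)|\le(1+ak^2)^{-r/2}. \tag{9}$$

Let $b=a/(1+a)$, so that $\tau=2M/b$. For $t\ge\tau$ we have $rb/2\ge t/\tau\ge1$, and hence $r\ge2$. Using $\log(1+a)\ge b$ and Bernoulli's inequality, we get for $k\ge1$
$$(1+ak^2)^{r/2}=(1+a)^{r/2}\big(1+b(k^2-1)\big)^{r/2}\ge e^{t/\tau}k^2.$$
The Fourier series of $g_t$ thus converges absolutely, and almost everywhere
$$|g_t-1|\le2e^{-t/\tau}\sum_{k\ge1}k^{-2}\le4e^{-t/\tau}.$$
By Proposition 1, $X_t$ has law $g_t(s(x))\,p^\circ(dx)$. This proves (6).

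For (7), put $\xi_t=\mathbb 1\{X_t\in A\}-p^\circ(A)$. Restarting (6) at time $t$ gives $|\mathbb E\xi_t\xi_{t+j}|\le4e^{-j/\tau}$ for $j\ge\tau$. For $j<\tau$ the same bound follows from $|\xi_t|\le1$. Summing bounds the left side of (7) by $(1+8\tau)/n$. □

At $M=1$, the increments are exponential variables modulo one, and (9) is an equality. The time scale $\lambda^2/(2\pi^2)$ is then asymptotically exact as $\lambda\to\infty$.

**Corollary A.4** (Geometric forgetting)**.** Allow the schedule to be random, drawn before sampling begins. Suppose that for some $M_0\ge1$ and all $t,M\ge1$,
$$\mathbb E\sum_{j<t-M}\omega_{t,j}\le e^{2-M/M_0}.$$
For $\varepsilon\in(0,1)$, put $L=\log((2+\lambda)M_0/\varepsilon)$. There is an absolute constant $C$ such that the law of $X_t$ is within TV distance $\varepsilon$ of $p^\circ$ whenever $t\ge C(1+\lambda^2)M_0^3L^4$.

*Proof.* During the last $n$ steps up to time $t$, move all weight older than $M$ onto the latest sample. Moving weight $\rho$ changes the log reward by at most $\lambda\rho$. The ratio of normalized densities is then at least $e^{-2\lambda\rho}$, so the target changes by at most $2\lambda\rho$ in TV.

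Condition on the schedule, couple the two processes step by step, and apply (6) to the modified process from time $t-n$. For $\tau\le n\le t$, the TV error is at most
$$4e^{-n/\tau}+2n\lambda e^{2-M/M_0}.$$
Take $M=\lceil C'M_0L\rceil$ and $n=\lceil\tau\log(8/\varepsilon)\rceil$. For a sufficiently large absolute $C'$, both terms are at most $\varepsilon/2$, and $n=O((1+\lambda^2)M_0^3L^4)$. □

A normalized geometric mean of $p_\mu$ and $p_Y$ is the target of the corresponding mixture of references. Hence (5) is an instance of (2), with $M_0=m/\gamma$. Overwriting a uniformly chosen entry of a buffer of size $m$ is another instance, with $M_0=m$.

**Proposition A.5** (Only exponential weights are exact)**.** Let $w:[0,1]\to(0,\infty)$ be continuous with $w(1)>w(0)$. Say that $w$ *reproduces* a distribution $p$ if, for every $m$, drawing $Y\sim p^{\otimes m}$ and then $X$ proportionally to $w(\Phi_Y)\nu$ gives $X\sim p$. Such a $p$ exists if and only if $w(v)=ce^{\lambda v}$ for some $c,\lambda>0$. In that case $p=p^\circ$.

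*Proof.* Sufficiency is Proposition 2. Conversely, put $\lambda=\log(w(1)/w(0))$. At $m=1$, only $w(0)$ and $w(1)$ matter, so $p$ is stationary for (2) with memory one. Theorem A.3 forces $p=p^\circ$.

As $m\to\infty$, the Glivenko–Cantelli theorem gives $\Phi_Y\to s$ uniformly. Bounded convergence yields $p^\circ\propto w(s)\nu\propto w(s)e^{-\lambda s}p^\circ$. By continuity, $w(s)e^{-\lambda s}$ is constant. □

### A.3 RECOVERING THE RC-GFN TARGET

For $\Lambda\ge1$, let $p^*_\Lambda(dx)\propto e^{-\Lambda u(x)}\nu(dx)$. For uniform $\nu$ without ties, integrating out the label gives the $j$-th best object a weight proportional to $e^{-\Lambda j/N}$. This is RC-GFN's population target with parameter $\Lambda$.

**Proposition A.6** (Logarithmic reference size)**.** Run the sampler of Proposition 4 with $\lambda=\log(1+\Lambda)$, and freeze its first $k\ge8$ laps. This takes $k\log(1+\Lambda)+1$ expected draws. Let $K(x)$ count the frozen points that outrank $x$, and define
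$$\widehat w(x)=\exp\big(1-(1-2/k)^{-K(x)/2}\big),\qquad\widehat p\propto\widehat w\,\nu.$$
Then $\mathbb E\,\mathrm{TV}(\widehat p,p^*_\Lambda)\le9/\sqrt k$.

*Proof.* Put $y=\log(1+\Lambda u(x))$. Then $K(x)$ is Poisson with mean $ky$. The variable $(1-2/k)^{K(x)}$ has mean $e^{-2y}$ and variance
$$e^{-4y}(e^{4y/k}-1)\le(4y/k)e^{-7y/2}.$$

The function $\psi(z)=\exp(1-z^{-1/2})$ satisfies $0\le\psi'\le27/(2e^2)<2$ on $(0,1]$. Also, $w(x):=e^{-\Lambda u(x)}=\psi(e^{-2y})$. Hence $\mathbb E|\widehat w(x)-w(x)|\le4\sqrt{y/k}\,e^{-7y/4}$. Since $du=e^y\,dy/\Lambda$,
$$\mathbb E\|\widehat w-w\|_{L^1(\nu)}\le\frac4{\Lambda\sqrt k}\int_0^\infty\sqrt y\,e^{-3y/4}\,dy\le\frac{5.5}{\Lambda\sqrt k}.$$
Finally, $\mathrm{TV}(\widehat p,p^*_\Lambda)\le\|\widehat w-w\|_1/\|w\|_1$ and $\|w\|_1\ge(1-e^{-1})/\Lambda$. □

### A.4 LEARNED DISTRIBUTIONS

Put $a(s,s')=\frac12-\langle s-s'\rangle$ and $\Psi(h)=\log\int e^h$. The kernel $a$ has mean zero in each argument and is antisymmetric off the diagonal. The functional $\Psi$ is convex and monotone.

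For a probability density $g$ on $\mathbb T$, define
$$D_g(s)=\int a(s,s')g(s')\,ds'.$$
This function is periodic and absolutely continuous, with $D_g'=g-1$ and $\int D_g=0$. If $g$ is the density of $s$ under $P$, then $\Delta(P)=\operatorname{osc}D_g$, and (4) reads $f_P\propto e^{\lambda D_g}$.

**Lemma A.7** (Entropy inequality on the circle)**.** For every probability density $g$ on $\mathbb T$ and every $\kappa>0$,
$$\int g\log g+\Psi(\kappa D_g)\ge\frac\kappa2(\operatorname{osc}D_g)^2. \tag{10}$$
The left side equals $\int g\log(g/f)$, where $f$ is the density proportional to $e^{\kappa D_g}$.

*Proof.* Write $D=D_g$, $\delta=\operatorname{osc}D$ and $f=e^{\kappa D}/Z$. The last assertion holds because $\int gD=\int D+\int DD'=0$.

The function $\beta(\theta)=\theta/(e^\theta-1)$, with $\beta(0)=1$, is a decreasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. It satisfies $\beta(-\theta)/\beta(\theta)=e^\theta$. Define $h(y)=\beta^{-1}(e^{\kappa y}/Z)$.

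For every real $\theta$, Young's inequality gives
$$g\log(g/f)-g+f\ge\theta g-f(e^\theta-1).$$
At $\theta=h(D)$ we have $f(e^\theta-1)=\theta$, so the right side is $h(D)D'$. At $\theta=0$ it is zero. Periodicity gives $\int h(D)D'=0$. Therefore
$$\int g\log\frac gf\ge\int\big(h(D)D'\big)_+=\frac12\int|h(D)|\,|D'|\ge\int_{\min D}^{\max D}|h(y)|\,dy.$$
The last step holds because $D$ travels from its minimum to its maximum and back.

For $c\ge0$, the set $\{y:|h(y)|\le c\}$ is an interval of length $\kappa^{-1}\log(\beta(-c)/\beta(c))=c/\kappa$. The final integral is consequently at least
$$\int_0^\infty(\delta-c/\kappa)_+\,dc=\frac{\kappa\delta^2}{2}.\qquad\square$$

**Theorem A.8** (Suppression of fitting error)**.** For every distribution $P$ on candidates, every $m\ge1$, and $Y\sim P^{\otimes m}$,
$$\frac\lambda2\,\Delta(P)^2\le D_{\mathrm{KL}}(P\|p_P)\le\mathbb E_YD_{\mathrm{KL}}(P\|p_Y). \tag{11}$$
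The constant $1/2$ cannot be increased.

*Proof.* We may assume $D_{\mathrm{KL}}(P\|\nu)<\infty$, since otherwise both divergences are infinite. Data processing under $x\mapsto s(x)$ and Lemma A.7 with $\kappa=\lambda$ give the first inequality. Next,
$$D_{\mathrm{KL}}(P\|p_\mu)=D_{\mathrm{KL}}(P\|\nu)-\lambda\mathbb E_P\Phi_\mu+\log\mathbb E_\nu e^{\lambda\Phi_\mu}$$
is convex in $\Phi_\mu$, and $\mathbb E_Y\Phi_Y=\Phi_P$. Jensen's inequality gives the second inequality. Its two sides agree in the limit $m\to\infty$.

For sharpness, fix $\delta\in(0,1)$ and take $\lambda\ge1/(1-\delta)$. Let $g$ equal $0$ on $[0,\delta)$, $1+\lambda\delta$ on $[\delta,\delta+1/\lambda)$, and $1$ elsewhere. For $P=g(s)p^\circ$, we have $\Delta(P)=\delta$ and $\max D_g=\delta(\delta+1/\lambda)/2$. Thus
$$D_{\mathrm{KL}}(P\|p_P)\le\frac{\lambda\delta^2}2+\log(1+\lambda)+\frac12.$$
Divide by $\lambda\delta^2$ and let $\lambda\to\infty$. □

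**Theorem A.9** (Training with adversarial errors)**.** Let $P_1=\nu$. At step $t$, draw $X_t\sim P_t$ and set
$$P_{t+1}\propto P_t^{\,1-\gamma_t}\big(e^{b_t}p_{X_t}\big)^{\gamma_t},\qquad\gamma_t=\frac2{t+1}.$$
Here $b_t$ is any measurable function on candidates with values in $[0,B]$. It may depend on $X_1,\dots,X_t$. Put $\omega_t=2t/(n(n+1))$ and $\bar P_n=\sum_{t\le n}\omega_tP_t$. Then
$$\mathbb E\,\Delta(\bar P_n)^2\le\frac{4B}\lambda+\frac{13\lambda}n.$$
If $B=0$, then also $\mathbb E\,D_{\mathrm{KL}}(p^\circ\|P_{n+1})\le2\lambda^2/n$.

*Proof.* Since $\Delta\le1$, we may assume $B\le\lambda/4$. We begin with the standard potential argument for mirror descent.

Extend $\Psi$ to functions of candidates by $\Psi(h)=\log\mathbb E_{p^\circ}e^h$. By Proposition 1, $P_{t+1}\propto e^{h_t}p^\circ$, where
$$h_0=-\lambda s,\qquad h_t=(1-\gamma_t)h_{t-1}+\gamma_tv_t,\qquad v_t=\lambda a(s,S_t)+b_t.$$
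All these functions have oscillation at most $\lambda+B$. Moreover, $\mathbb E_{P_t}h_{t-1}=D_{\mathrm{KL}}(P_t\|p^\circ)+\Psi(h_{t-1})$. Hoeffding's lemma under $P_t$ therefore gives
$$\Psi(h_t)\le(1-\gamma_t)\Psi(h_{t-1})+\gamma_t\big(\mathbb E_{P_t}v_t-D_{\mathrm{KL}}(P_t\|p^\circ)\big)+\tfrac12\gamma_t^2(\lambda+B)^2.$$

Since $X_t\sim P_t$ and $a$ is antisymmetric, the expectation of $\mathbb E_{P_t}v_t$ is at most $B$. Multiply by $t(t+1)/2$, sum over $t\le n$, and use convexity of the divergence. This gives
$$\mathbb E\big[\Psi(h_n)+D_{\mathrm{KL}}(\bar P_n\|p^\circ)\big]\le B+\frac{2(\lambda+B)^2}{n}. \tag{12}$$
When $B=0$, the function $h_n$ has mean zero under $p^\circ$. Then $\Psi(h_n)=D_{\mathrm{KL}}(p^\circ\|P_{n+1})$, which proves the last claim.

Let $g$ be the density of $s$ under $\bar P_n$, and put $\widehat D=\sum_t\omega_ta(\cdot,S_t)$. We have $h_n=\sum_t\omega_tv_t\ge\lambda\widehat D$ and $\int\widehat D=0$. Hence $0\le\Psi(\lambda\widehat D)\le\Psi(h_n)$.

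At each fixed $s$, the difference $D_g-\widehat D$ is a sum of martingale differences with ranges of length $\omega_t$. Since $\sum_t\omega_t^2\le4/(3n)$, Hoeffding's lemma and Jensen's inequality give
$$\mathbb E\,\Psi\big(\lambda(D_g-\widehat D)\big)\le\log\int\mathbb Ee^{\lambda(D_g-\widehat D)}\le\frac{\lambda^2}{6n}. \tag{13}$$

Apply Lemma A.7 with $\kappa=\lambda/2$, followed by data processing and convexity of $\Psi$:
$$\frac\lambda4\Delta(\bar P_n)^2\le D_{\mathrm{KL}}(\bar P_n\|p^\circ)+\tfrac12\Psi(\lambda\widehat D)+\tfrac12\Psi\big(\lambda(D_g-\widehat D)\big).$$
By (12), (13) and $B\le\lambda/4$, the right side has expectation at most $B+(\frac{25}8+\frac1{12})\lambda^2/n$. Multiplying by $4/\lambda$ completes the proof. □
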